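\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Ph}{\hat{\mathbb{P}}_S}
\newcommand{\X}{\mathbf{X}}
\newcommand{\p}{\mathbf{p}}

\begin{document}

\title{An Elementary Proof of the Exact Reformulation of Distributionally Robust Joint Chance Constraints using Relative Entropy}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Joint chance constraints limit the risk that forecast errors make a power system dispatch infeasible. Brock, Zhang, Lavaei and Sojoudi showed that enforcing such a constraint over a relative entropy ball around the empirical distribution is equivalent to enforcing a fixed number of the sampled scenarios. We prove this exact reformulation in a few lines from the definition of relative entropy. The only tool is the inequality of arithmetic and geometric means, which is needed only when samples coincide. We also give short proofs of the accompanying out-of-sample and optimality guarantees, the latter without any continuity assumption on the competing method. The printed formula for the number of scenarios and the hypotheses of both guarantees require corrections. We supply them, show by examples that the printed versions fail, and apply the results to optimal power flow.
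\end{abstract}

\section{Introduction}
\label{sec:intro}

The optimal power flow (OPF) problem asks for the cheapest dispatch that respects the physical limits of a network. When renewable output is uncertain, chance-constrained OPF (CCOPF) requires those limits to hold with a prescribed probability \cite{roald}. Since the law of the forecast error is known only through samples, distributionally robust optimization (DRO) imposes the requirement on every law in an \emph{ambiguity set} built from the data.

Brock \emph{et al.} \cite{brock}, continuing \cite{brockcdc}, use the relative entropy ambiguity set of Van Parys \emph{et al.} \cite{vanparys}. Their main result \cite[Lemma 3 and Corollary 4]{brock} states that a decision satisfies the robust joint chance constraint exactly when it is feasible for $k$ of the $S$ samples, where $k$ depends on neither the decision nor the sample values. The proof adapts to quantiles a lemma of \cite{vanparys} on the support of worst-case distributions, and then uses a finite-dimensional program from the same paper. Two statistical guarantees \cite[Theorems 1 and 2]{brock} are derived from the large deviation theory of \cite{vanparys}. The second also involves quasi-open sets and the Prokhorov metric.

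It was already known that a divergence ball merely shifts the risk level of a chance constraint. Hu \emph{et al.} \cite{hu} and Jiang and Guan \cite{jiang} show this by duality; see \cite{heinlein} for a comparison of the resulting levels. The simplest earlier argument that we know is that of Cauchois \emph{et al.} \cite[Proposition 1]{cauchois}. They reduce the problem to two-point distributions, establish convexity, continuity and monotonicity of the resulting scalar function, and invert it. Their perturbations have a density with respect to the center of the ball, so mass placed outside the samples would need separate treatment here. These results allow general divergences and centers.

We use instead the fact that all samples have the same empirical weight. The ball then corresponds to a set of weight vectors that does not depend on the sample values. If a decision is feasible for $N$ samples but not for every scenario, its worst-case probability of feasibility is the least possible sum of $N$ weights. This is nondecreasing in $N$ because weights are nonnegative, so a threshold exists. The paper contributes the following:
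\begin{itemize}
\item A proof of the exact reformulation that uses no duality, no theorem on worst-case distributions, no two-point reduction and no analysis of a scalar function. It covers repeated samples and all parameter values.
\item A proof of the optimality guarantee by repeating the data set. It removes the quasi-continuity assumption of \cite{brock}. Regularity assumptions of this kind are customary when one argues from a large deviation lower bound \cite{vanparys,henkes}.
\item Finite-sample versions of the out-of-sample guarantee, obtained from a binomial tail bound.
\end{itemize}

The reformulation is proved in the full generality of \cite{brock}. However, three printed statements there are false, and we prove corrected versions. The formula for $k$ is usually too small by one. The out-of-sample guarantee needs a further hypothesis when the decision depends on the data; the DC and linearized AC models of \cite{brock} satisfy it. Finally, the optimality guarantee needs a confidence bound on the competing method, where the printed statement assumes only an averaged bound.

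Our ingredients are classical. Attaching weights to observations, and splitting an atom among tied observations, are devices from Owen's empirical likelihood \cite{owen}, whose confidence intervals for quantiles are known to be sign-test intervals \cite{chenhall}. The set of weight vectors itself appears in \cite{brock}. The optimality proof is an instance of the method of types, in the spirit of Hoeffding \cite{hoeffding}. The out-of-sample proof combines Chernoff's bound \cite{chernoff} with the auxiliary sample of Vapnik and Chervonenkis \cite{vc}, taken of quadratic size as in Devroye \cite{devroye}. Table \ref{tab:proofs} compares the routes to the reformulation.

\begin{table}[t]
\centering
\caption{Comparison of proofs of the threshold property}
\label{tab:proofs}
\scriptsize
\begin{tabular}{c|p{3.1cm}|p{3.1cm}}
 & passage to a finite problem & origin of the threshold\\ \hline
\cite{hu,jiang} & Lagrangian duality & analysis of the dual\\
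\cite{cauchois} & reduction to two points & analysis and inversion of a scalar function\\
\cite{brock} & support lemma of \cite{vanparys}, adapted to quantiles & finite program of \cite{vanparys}\\
this work & definition of relative entropy & weights are nonnegative
\end{tabular}
\end{table}

Section \ref{sec:dro} states the results, the first four numbered as in \cite{brock}. Section \ref{sec:opf} applies them to CCOPF, Section \ref{sec:examples} gives the counterexamples, and Section \ref{sec:conclusion} concludes. The proofs are in the Appendix.

{\bf Notation:} We write $[S]:=\{1,\dots,S\}$, and $\delta_\xi$ for the unit mass at $\xi$. Vector inequalities are componentwise, and $\mathbf{1}$ is the all-ones vector. Samples are always counted with multiplicity. The bound $a_S\le\exp[-rS+o(S)]$ means $\limsup_{S\to\infty}S^{-1}\log a_S\le-r$. AM--GM is the inequality of arithmetic and geometric means.

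\section{Distributionally Robust Optimization Approach}
\label{sec:dro}

Consider a cost $g:\R^d\to\R$ and constraints $h:\R^d\times\R^n\to\R^m$, whose second argument is a random vector $\xi$ with law $\PP_0$.

\begin{assumption}
\label{asp}
The law $\PP_0$ belongs to the set $\mathcal P$ of Borel distributions on a compact set $\Xi\subset\R^n$, and $h$ is continuous.
\end{assumption}

In \cite{brock} it is further assumed that $g$ is continuous and that every problem with finitely many scenarios is feasible with finite value. We do not need this.

Call $\xi$ \emph{safe} for a decision $\X$ if it lies in
\[ A_\X:=\{\xi\in\Xi \mid h(\X,\xi)\le\mathbf 0\}. \]
For $\epsilon\in(0,1]$, the joint chance constraint is
\begin{equation}
\label{eq:cc}
\PP_0(A_\X)\ge1-\epsilon.
\end{equation}
Let $\xi^1,\dots,\xi^S\in\Xi$ be independent samples from $\PP_0$, let $\PP_\infty$ denote probability over such independent draws, and put $\Ph:=\frac1S\sum_{j\in[S]}\delta_{\xi^j}$. The relative entropy is
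\[ I(\Ph,\Q):=\sum_x\Ph(\{x\})\log\frac{\Ph(\{x\})}{\Q(\{x\})}, \]
where $x$ runs over the distinct sampled points and the value is $+\infty$ if a denominator vanishes. If $\nu_j$ is the number of samples equal to $\xi^j$, this definition reads
\begin{equation}
\label{eq:product}
e^{-S\,I(\Ph,\Q)}=\prod_{j\in[S]}\frac{S\,\Q(\{\xi^j\})}{\nu_j}.
\end{equation}
For $r>0$, let $\mathcal D_r(\Ph):=\{\Q\in\mathcal P\mid I(\Ph,\Q)\le r\}$. The distributionally robust chance constraint is
\begin{equation}
\label{eq:drcc}
\inf_{\Q\in\mathcal D_r(\Ph)}\Q(A_\X)\ge1-\epsilon,
\end{equation}
and the DRO problem is
\begin{equation}
\label{eq:dro}
\min_{\X\in\R^d}\ g(\X)\quad\mathrm{s.t.}\ \text{constraint \eqref{eq:drcc}}.
\end{equation}

We begin with the statistical guarantees. Say that $\X$ is \emph{wrongly accepted} if it satisfies \eqref{eq:drcc} but violates \eqref{eq:cc}, and let $\eta_S$ be the probability that some $\X\in\R^d$ is wrongly accepted. The \emph{growth function} $\Pi(M)$ is the maximum, over $\zeta^1,\dots,\zeta^M\in\Xi$, of the number of distinct sets $\{i\in[M]\mid\zeta^i\in A_\X\}$ obtained as $\X$ varies.

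\begin{theorem}
\label{thm:oos}
Let $\epsilon\in(0,1]$, $r>0$ and $S\ge1$.
\begin{enumerate}
\item[(a)] Each fixed $\X$ is wrongly accepted with probability at most $e^{-rS}$.
\item[(b)] If $\PP_0$ is supported on $s$ points, then $\eta_S\le2^se^{-rS}$.
\item[(c)] If $\epsilon<1$ and $M:=\lceil S^2/(1-\epsilon)\rceil$, then for every $\PP_0$,
\[ \eta_S\le15\,(S+1)\,\Pi(M)\,e^{-rS}. \]
\end{enumerate}
Consequently, if $\PP_0$ has finite support or $\Pi$ is bounded by a polynomial, then every measurable data-dependent decision $\X$ satisfying \eqref{eq:drcc} obeys
\begin{equation}
\label{eq:avg}
\PP_\infty[h(\X,\xi)\le\mathbf 0]\ge1-\epsilon-\exp[-rS+o(S)],
\end{equation}
where $\xi$ is a fresh draw from $\PP_0$.
\end{theorem}

Conversely, no method attains this level of confidence without satisfying \eqref{eq:drcc}. As in \cite{brock}, a method may depend on $\epsilon$ and $r$, but it sees only the empirical distribution.

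\begin{theorem}
\label{thm:opt}
Let $\tilde\X$ be any map from empirical distributions to $\R^d$. Suppose that, for each finitely supported $\PP_0\in\mathcal P$,
\begin{equation}
\label{eq:conf}
\PP_\infty\big[\tilde\X(\Ph)\text{ violates \eqref{eq:cc}}\big]\le\exp[-rS+o(S)].
\end{equation}
Then $\tilde\X(\Ph)$ satisfies \eqref{eq:drcc} for every $S$ and all $\xi^1,\dots,\xi^S\in\Xi$. In particular, under any $\PP_0\in\mathcal P$, a solution $\hat\X$ of \eqref{eq:dro} satisfies
\[ \PP_\infty\big[g(\tilde\X(\Ph))<g(\hat\X)\big]=0. \]
\end{theorem}

Together with Theorem \ref{thm:oos}(b), this shows that the maps meeting the hypothesis of Theorem \ref{thm:opt} are exactly those that always return a feasible point of \eqref{eq:dro}.

\begin{remark}
In \cite{brock}, the bound \eqref{eq:avg} is asserted for $\hat\X$ with no condition on $\PP_0$ or $\Pi$, and \eqref{eq:avg} takes the place of \eqref{eq:conf} in the optimality theorem. Sections \ref{sec:ex-oos} and \ref{sec:ex-opt} refute both versions. The optimality proof in \cite{brock} itself works with an exponential confidence bound, and appeals to a result of \cite{vanparys} in which that bound is imposed under all distributions. Hypothesis \eqref{eq:conf} makes this explicit.
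\end{remark}

We turn to the reformulation. Define the set of weight vectors
\[ W:=\Big\{\p\in\R^{S+1}\ \Big|\ \p\ge\mathbf 0,\ \mathbf 1^T\p=1,\ \prod_{j\in[S]}Sp_j\ge e^{-rS}\Big\}. \]
It is compact and contains $\mathbf u:=(1/S,\dots,1/S,0)$. For $i=0,\dots,S+1$, put
\[ b_i:=\min_{\p\in W}\,(p_1+\dots+p_i). \]
Since weights are nonnegative, $0=b_0\le b_1\le\dots\le b_{S+1}=1$. Set
\begin{equation}
\label{eq:k}
k=k(\epsilon,r,S):=\min\{i\mid b_i\ge1-\epsilon\}.
\end{equation}
Thus $k\in[S+1]$ if $\epsilon<1$, while $k=0$ in the vacuous case $\epsilon=1$. Finally, write $\bar h:=\max_{\ell\in[m]}h_\ell$ and $h^*(\X):=\max_{\xi\in\Xi}\bar h(\X,\xi)$.

\begin{lemma}
\label{lem:main}
Let $N$ be the number of nonpositive entries in the list $\bar h(\X,\xi^1),\dots,\bar h(\X,\xi^S),h^*(\X)$. Then
\[ \min_{\Q\in\mathcal D_r(\Ph)}\Q(A_\X)=b_N. \]
Hence \eqref{eq:drcc} holds if and only if $N\ge k$. For $\epsilon<1$, this says that the $k$-th smallest entry of the list is nonpositive.
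\end{lemma}

The main result of \cite{brock} follows at once.

\begin{corollary}
\label{cor:main}
If $k\le S$, then problem \eqref{eq:dro} has the same feasible decisions, optimal value and optimal decisions as
\begin{align}
\label{eq:mip}
\min_{\X\in\R^d,\ \mathbf z\in\{0,1\}^S}\ &g(\X)\\
\nonumber\mathrm{s.t.}\ &z_j=0\ \Rightarrow\ h(\X,\xi^j)\le\mathbf 0,\quad\forall j\in[S],\\
\nonumber&\mathbf 1^T\mathbf z\le S-k.
\end{align}
If $k=S+1$, then \eqref{eq:dro} is the problem of minimizing $g(\X)$ subject to $h(\X,\xi)\le\mathbf 0$ for all $\xi\in\Xi$.
\end{corollary}

The appendix of \cite{brock} likewise restricts \eqref{eq:mip} to $k\le S$. To compute $k$ in practice, one can use a formula that plays no part in the proofs of Lemma \ref{lem:main} and Corollary \ref{cor:main}. For $i\in[S]$, let
\[ L_i(q):=\Big(\frac{Sq}{i}\Big)^{i}\Big(\frac{S(1-q)}{S-i}\Big)^{S-i}, \]
with the second factor omitted when $i=S$.

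\begin{proposition}
\label{prop:formula}
The function $L_i$ increases strictly from $0$ to $1$ on $[0,i/S]$, and $b_i$ is the point of this interval at which it equals $e^{-rS}$. In particular, $b_S=e^{-r}$, so $k\le S$ if and only if $e^{-r}\ge1-\epsilon$.
\end{proposition}

\begin{remark}
\label{rem:k}
The program printed in \cite[Lemma 3]{brock}, when feasible, has the value $k^\circ:=\max\{i\in[S]\mid b_i\le1-\epsilon\}$. The weights $p_1,\dots,p_S$ are positive on $W$, so $b_0<\dots<b_S$. Therefore $k=k^\circ$ if $b_{k^\circ}=1-\epsilon$, and $k=k^\circ+1$ otherwise. The tuning rule of \cite{brock} chooses $r$ so that $L_k(1-\epsilon)=e^{-rS}$ with $1-\epsilon\le k/S$. This is the equality case, so the programs solved in the experiments there are unaffected.
\end{remark}

\section{Chance-constrained Optimal Power Flow}
\label{sec:opf}

In both the DC model and the linearized AC model of \cite[Sec.~III]{brock}, an operating point $\mathbf w$ satisfies deterministic power flow equations $f(\mathbf w)=0$. The $m$ operating limits have the form
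\begin{equation}
\label{eq:affine}
\mathbf B(\mathbf w)\,\xi\le\mathbf c(\mathbf w),
\end{equation}
where $\xi\in\R^n$ is the forecast error. Lemma \ref{lem:main} concerns one decision at a time, so Corollary \ref{cor:main} remains true when $f(\mathbf w)=0$ is added to both problems.

For the out-of-sample guarantee, let $\X=(\mathbf B,\mathbf c)$ range over all matrices and vectors, with $h(\X,\xi)=\mathbf B\xi-\mathbf c$. This covers every operating point, however the coefficients depend on $\mathbf w$. We use the standard fact that the sets $\{\xi\mid\mathbf a^T\xi\le c\}$ cut out at most $(M+1)^{n+1}$ subsets of any $M$ points in $\R^n$ \cite[Ch.~13]{dgl}. Intersecting $m$ of them gives
\[ \Pi(M)\le(M+1)^{m(n+1)}. \]
Hence $\eta_S\le\exp[-rS+o(S)]$, and \eqref{eq:avg} holds for the limits \eqref{eq:affine} under every $\PP_0\in\mathcal P$. This establishes the exponent $r$. The polynomial prefactor is too large to give a useful certificate from a few hundred samples.

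\section{Demonstration on Small Test Cases}
\label{sec:examples}

The following examples explain our three departures from the printed statements. Each has $d=n=m=1$ and satisfies all of \cite[Assumption 1]{brock}.

\subsection{The number of enforced samples}
\label{sec:ex-k}

Let $\Xi=\{0,1\}$, $g(X)=X$ and $h(X,\xi)=\xi-X$. Take $S=2$, $\epsilon=1/2$ and $e^{-r}=4/5$. Then $b_1=1/5$ and $b_2=4/5$, so $k=2$ and $k^\circ=1$. With samples $0$ and $1$, problem \eqref{eq:mip} with $k^\circ$ in place of $k$ returns $X=0$. This decision violates \eqref{eq:drcc}: by \eqref{eq:product}, the law $\frac15\delta_0+\frac45\delta_1$ lies in the ball, and it gives $A_0=\{0\}$ probability $1/5$.

\subsection{The out-of-sample guarantee}
\label{sec:ex-oos}

Let $\PP_0$ be uniform on $\Xi=[0,1]$, and let
\begin{align*}
g(X)&=\sin^2(\pi X)+\max\{0,1-X\},\\
h(X,\xi)&=-\cos(2\pi X\xi).
\end{align*}
The cost is nonnegative and vanishes exactly at the positive integers. Given any reals $\xi^1,\dots,\xi^S$, we apply Dirichlet's pigeonhole argument. Two of the points $t(\xi^1,\dots,\xi^S)\bmod1$, for $t=0,\dots,4^S$, lie in the same one of $4^S$ cubes of side $1/4$. The difference of the two values of $t$ is a positive integer $X$ with every $X\xi^j$ within $1/4$ of an integer. Thus $h(X,\xi^j)\le0$ for all $j$.

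Take $\epsilon=1/4$ and $0<r\le\log(4/3)$, so that $k\le S$. Problem \eqref{eq:dro} then attains the value $0$, and each of its solutions is a positive integer. For every such $X$ we have $\PP_0(A_X)=1/2$. The left side of \eqref{eq:avg} therefore equals $1/2$ for all $S$, while the right side tends to $3/4$. So a guarantee for each fixed decision need not pass to the optimizer; the distinction is also discussed in \cite[Sec.~1]{zwart}.

\subsection{The optimality guarantee}
\label{sec:ex-opt}

Take $\Xi$, $g$ and $h$ from Section \ref{sec:ex-k}, with $\epsilon=1/2$ and $r=\log2$. Then $k=S$, so $\hat X=0$ if all samples are $0$, and $\hat X=1$ otherwise. Let $\tilde X(\PP)=0$ if $\PP(\{0\})\ge3/4$, and $\tilde X(\PP)=1$ otherwise. This map is quasi-continuous, because each $\PP$ lies in the closure of an open set on which the map equals $\tilde X(\PP)$.

Write $q=\PP_0(\{0\})$. By Markov's inequality, $\tilde X(\Ph)=0$ with probability at most $4q/3$. A fresh draw is thus unsafe with probability at most $\frac43q(1-q)\le\frac13$, so \eqref{eq:avg} holds for every $\PP_0$ and every $S$. Yet if $S\ge4$ and exactly one sample equals $1$, then $g(\tilde X(\Ph))=0<1=g(\hat X)$. This has positive probability when $0<q<1$.

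Nor is it enough to impose \eqref{eq:conf} under a single law. For $q=3/4$, the constant decision $0$ satisfies \eqref{eq:cc} and is cheaper than $\hat X$ with positive probability.

\section{Conclusion}
\label{sec:conclusion}

Describing the relative entropy ball by sample weights has two benefits:
\begin{enumerate}
\item \textbf{Exactness.} The worst-case probability of feasibility is a least partial sum of nonnegative weights. The threshold $k$ and the mixed-integer reformulation follow without computation.
\item \textbf{Guarantees.} The product of the weights governs the probability of seeing the data set repeated, which gives optimality against arbitrary maps of the empirical distribution. The matching upper bound is a binomial tail estimate.
\end{enumerate}

\appendix[Omitted Proofs in Section \ref{sec:dro}]

The first subsection is the entire proof of the main result.

\subsection{Proofs of Lemma \ref{lem:main} and Corollary \ref{cor:main}}

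\begin{proof}[Proof of Lemma \ref{lem:main}]
If every point of $\Xi$ is safe, then $N=S+1$ and both sides equal $1$. Otherwise, choose an unsafe point $\xi^{S+1}\in\Xi$, and number the samples so that the safe ones are $\xi^1,\dots,\xi^N$.

Given $\Q\in\mathcal D_r(\Ph)$, put $p_j:=\Q(\{\xi^j\})/\nu_j$ for $j\in[S]$, and let $p_{S+1}$ be the remaining mass. Then $\p\in W$ by \eqref{eq:product}, and $\Q(A_\X)\ge p_1+\dots+p_N\ge b_N$.

Conversely, given $\p\in W$, put
\begin{equation}
\label{eq:Qp}
\Q_\p:=\sum_{j\in[S+1]}p_j\,\delta_{\xi^j}.
\end{equation}
Each $\Q_\p(\{\xi^j\})/\nu_j$ is at least the average weight of the samples equal to $\xi^j$. By AM--GM, averaging the weights of equal samples does not decrease their product. Hence $\Q_\p\in\mathcal D_r(\Ph)$ by \eqref{eq:product}. Moreover $\Q_\p(A_\X)=p_1+\dots+p_N$, which equals $b_N$ for a minimizing $\p$.

Finally, $b_N\ge1-\epsilon$ if and only if $N\ge k$, because the $b_i$ are nondecreasing.
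\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:main}]
If $k\le S$, then $N\ge k$ holds exactly when at least $k$ samples are safe. This is also the condition for a feasible $\mathbf z$ to exist in \eqref{eq:mip}, since $z_j$ may vanish precisely at the safe samples. If $k=S+1$, then $N\ge k$ means $h^*(\X)\le0$.
\end{proof}

\subsection{Proof of Proposition \ref{prop:formula}}

\begin{proof}
Among probability vectors with $p_1+\dots+p_i=q$, the largest value of $\prod_{j\in[S]}Sp_j$ is $L_i(q)$. This follows from AM--GM, applied separately to $p_1,\dots,p_i$ and to $p_{i+1},\dots,p_S$. Thus $b_i$ is the least $q\in[0,1]$ with $L_i(q)\ge e^{-rS}$. It remains to note that $L_i(0)=0$, that $L_i(i/S)=1$, and that $(\log L_i)'(q)=(i-Sq)/[q(1-q)]$ is positive in between.
\end{proof}

\subsection{Proof of Theorem \ref{thm:oos}}

\begin{proof}
Write $\beta:=1-\epsilon$. A decision that violates \eqref{eq:cc} has an unsafe point. By Lemma \ref{lem:main}, it is accepted exactly when at least $k$ samples are safe. Nothing is wrongly accepted if $\epsilon=1$ or $k=S+1$, so assume $k\in[S]$.

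Let $T(q)$ be the probability of at least $k$ successes in $S$ independent trials with success probability $q$, and put $a:=k/S$. For $q\le\beta$ we have $q\le b_k\le a$ by Proposition \ref{prop:formula}, and
\[ q^i(1-q)^{S-i}\le L_k(q)\,a^i(1-a)^{S-i},\quad k\le i\le S, \]
with $0^0=1$. Indeed, equality holds at $i=k$, and each further step multiplies the left side by $q/(1-q)$ and the right side by $a/(1-a)\ge q/(1-q)$. Multiplying by $\binom Si$ and summing gives
\begin{equation}
\label{eq:tail}
T(q)\le L_k(q)\le L_k(b_k)=e^{-rS},\quad\forall q\in[0,\beta].
\end{equation}
Taking $q=\PP_0(A_\X)$ proves (a). Part (b) is a union bound over the subsets of the support that have probability less than $\beta$.

For (c), put $\theta:=1+2/S$. Draw a pool of $M$ independent points from $\PP_0$. Independently, pick $S$ positions in the pool, uniformly and with replacement. Let $E$ be the event that some $A_\X$ contains at most $\theta\beta M$ pool points and at least $k$ of the $S$ picks.\footnote{The map $\X\mapsto\PP_0(A_\X)$ is upper semicontinuous by Fatou's lemma, and counts of safe points are upper semicontinuous jointly in $\X$ and the points. So the event defining $\eta_S$, and the event $E$ for given positions, are projections of the intersection of an open set with a closed set. They are $\sigma$-compact and hence Borel.}

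Given the pool, there are at most $\Pi(M)$ sets of positions to consider. Each has size $\theta qM$ for some $q\le\beta$, and receives at least $k$ picks with probability $T(\theta q)$. Comparing the binomial sums term by term gives $T(\theta q)\le\theta^ST(q)\le e^2T(q)$. By \eqref{eq:tail},
\[ \Pr(E)\le e^2\,\Pi(M)\,e^{-rS}. \]

On the other hand, the picked positions are distinct with probability at least $1-S^2/(2M)\ge1/2$. Given distinct positions, the picked points are $S$ independent samples from $\PP_0$, independent of the rest of the pool. With probability $\eta_S$ they wrongly accept some $\X$; fix such samples and such an $\X$. The number of other pool points in $A_\X$ has mean at most $\beta M$. By Markov's inequality, it is at most $(1+1/S)\beta M$ with probability at least $1/(S+1)$. In that case $E$ occurs, because the picks add at most $S\le\beta M/S$ points. Hence
\[ \Pr(E)\ge\frac{\eta_S}{2(S+1)}, \]
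and (c) follows from $2e^2<15$.

Finally, a data-dependent $\X$ satisfying \eqref{eq:drcc} has $\PP_0(A_\X)\ge\beta$ with probability at least $1-\eta_S$. The left side of \eqref{eq:avg} is the mean of $\PP_0(A_\X)$, so it is at least $\beta-\eta_S$. Parts (b) and (c) now give \eqref{eq:avg}.
\end{proof}

\subsection{Proof of Theorem \ref{thm:opt}}

\begin{proof}
Suppose that $\X:=\tilde\X(\Ph)$ violates \eqref{eq:drcc} for some data set $\xi^1,\dots,\xi^S$, which we now fix. The proof of Lemma \ref{lem:main} gives $\p\in W$ such that the law \eqref{eq:Qp} has $\Q_\p(A_\X)<1-\epsilon$. Replace $\p$ by $(1-\tau)\p+\tau\mathbf u$, with $\tau\in(0,1)$ small enough to preserve this inequality. Since $(1-\tau)y+\tau\ge y^{1-\tau}$ for $y\ge0$, the new weights satisfy
\[ \rho:=\prod_{j\in[S]}Sp_j\ge e^{-(1-\tau)rS}>e^{-rS}. \]

Take $\PP_0:=\Q_\p$, a finitely supported law under which $\X$ violates \eqref{eq:cc}. Generate $tS$ samples from it by drawing independent indices from $[S+1]$ with probabilities $\p$. By Stirling's formula, the probability that each $j\in[S]$ is drawn exactly $t$ times is
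\[ \frac{(tS)!}{(t!)^S}\prod_{j\in[S]}p_j^{\,t}=\rho^{\,t}e^{o(t)},\quad t\to\infty. \]
On this event the empirical distribution is again $\Ph$, so the method returns $\X$. Hypothesis \eqref{eq:conf} at the sample sizes $tS$ therefore forces $\rho\le e^{-rS}$, a contradiction.

Thus $\tilde\X(\Ph)$ is always feasible for \eqref{eq:dro}, and its cost is never below the optimal value.
\end{proof}

\end{document}
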